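# THE COMPRESSION RATIO OF ITERATIVELY REWEIGHTED PRUNING CAN OSCILLATE INFINITELY OFTEN WITH THE TOLERANCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Layer-wise log-sum pruning has two parameters, a reconstruction tolerance $\epsilon$ and a penalty parameter $p$. Raising either is expected to give a sparser layer. We show that, in the worst case, the iteratively reweighted algorithm obeys no such rule when it is solved exactly and run until it stops. Label finitely many pairs $(p,\epsilon)$ "dense" or "sparse" in any way. For every $N\ge3$, some ReLU neuron with $N$ weights and $3N-3$ training samples keeps all its weights at the dense pairs and only two, the fewest possible, at the sparse pairs. A single neuron can also alternate between these outcomes infinitely often as $\epsilon$ varies, and for $N=3$ this happens on an open set of data. Two weights do not suffice when the active inputs span the input space. For $K$ reweighting steps, fixed $N\ge6$ and $n\ge C_NK^2$ samples, the worst-case number of changes under the same spanning condition is $n^{\Theta(K)}$.

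***Index Terms*—** Network pruning, reweighted $\ell_1$ minimization, solution path, lower bounds.

## 1. INTRODUCTION

A trained network often has to be pruned before it fits on a small device. Net-Trim [1] does this layer by layer, minimizing the $\ell_1$-norm of the weights subject to a reconstruction tolerance $\epsilon$. Jiang, Yang, Shi and Wang [2] replace the $\ell_1$-norm by a log-sum penalty with parameter $p$, and run the reweighting scheme of [3] from the Net-Trim solution. They prove that all cluster points are stationary. In both of their experiments the compression ratio (CR) rises with $\epsilon$. It is natural to ask whether their theorem can be supplemented by a guarantee on this trade-off: monotonicity, or at least a bound on the number of reversals.

For convex methods the corresponding question is well understood. Regularization paths can have exponentially many pieces [4], and the worst case for the Lasso with $N$ variables is exactly $(3^N+1)/2$ [5]. Such counts are finite and bounded in terms of the problem size, a fact that underlies guarantees for learning regularization parameters from examples [6]. For reweighted methods, the results we know concern a single run, such as stationarity under convex constraints [2, 7] and eventual stability of the support [8]. Reweighting is also known to miss the global log-sum minimizer in some scalar problems [9]. These results do not describe how often the output changes with the parameters.

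In this paper, we show that no bound in terms of the problem size exists. With three weights and six samples, the output can follow any finite dense–sparse pattern, and it can change infinitely often. The cause is the algorithm rather than the penalty, since the supports of the global log-sum minimizers change only boundedly often. For the truncated algorithm at fixed width, we determine the exponent of the worst-case number of changes up to a constant factor.

The proofs adapt three familiar ideas. A continuous system choosing between two states can be delayed arbitrarily long [10]. Oscillations of different frequencies realize arbitrary patterns, as in the example of sinusoids with infinite VC dimension [11]. Composing sawtooth maps multiplies their numbers of teeth [12]. We realize these mechanisms within a descent method, using the pruning constraints and initialization of [2].

## 2. PROBLEM STATEMENT

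### 2.1. Layer-wise Pruning of a Neuron

Consider a layer consisting of one ReLU neuron, with trained weights $u\in\mathbb R^N$ and inputs $\xi_1,\dots,\xi_n\in\mathbb R^N$, where $n\ge2$. No coordinate is reserved for a bias. The active samples are $\Omega=\{j:\langle \xi_j,u\rangle>0\}$, and the feasible set of [1, 2] is

$$\mathcal W_\epsilon=\Big\{w:\ \sum_{j\in\Omega}\langle \xi_j,w-u\rangle^2\le\epsilon^2,\quad \langle \xi_j,w\rangle\le0\ \ (j\notin\Omega)\Big\}.\tag{1}$$

We call the neuron *regular* if its active inputs span $\mathbb R^N$. The CR of $w$ is $1-\|w\|_0/N$. Put

$$G_a(w)=\sum_i a_i|w_i|,\qquad a_i(w)=\frac1{|w_i|+1/p}.$$

The following method is used in [2] to minimize $f_p(w)=\sum_i\log(1+p|w_i|)$ over (1).

> **Algorithm 1:** Iteratively reweighted pruning [2]
>
> Let $w^0$ minimize $\|w\|_1$ over $\mathcal W_\epsilon$.
>
> For $k=0,1,\dots$, let $w^{k+1}$ minimize $G_{a(w^k)}$ over $\mathcal W_\epsilon$.

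All subproblems are solved exactly. The algorithm *stops at* $w$ if $w^k=w$ for all large $k$. Tie-breaking plays no role in our results, by the next lemma.

**Lemma 1.** *For a regular neuron and positive $a$, the minimizer of $G_a$ over $\mathcal W_\epsilon$ is unique and continuous in $a$.*

*Proof.* If $0$ is feasible, it is the only minimizer. Otherwise every minimizer lies on the boundary of the ellipsoid in (1), since an interior point could be scaled down. The minimizers form a convex set, so strict convexity of the ellipsoid gives uniqueness. Continuity follows from uniqueness and compactness. □

We shall also use a scaling rule. The run on $(Ru,\xi_j/R)$ with parameters $(p,\epsilon)$ is $R$ times the run on $(u,\xi_j)$ with parameters $(Rp,\epsilon)$.

### 2.2. Dependence on the Tolerance

A function of $\epsilon$ *changes at least $T$ times* if it is defined at some $\epsilon_0<\dots<\epsilon_T$ and its consecutive values there differ.

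Our upper bounds use quantifier elimination in the following form [13, Ch. 14].

**(QE)** A first-order formula over $\mathbb R$ with a bounded number of variables and $O(n)$ polynomials of bounded degree is equivalent to a quantifier-free formula with $n^{O(1)}$ polynomials of bounded degree.

Fix $N$, $p$ and a regular neuron. By (QE), the support of the Net-Trim solution changes at most $n^{O(1)}$ times, with an exponent depending only on $N$. Since $e^{f_p(w)}=\prod_i(1+p|w_i|)$, the same holds for the set of supports of the global minimizers of $f_p$.

## 3. CONSTRUCTION OF HARD INSTANCES

In this section, we build neurons on which Algorithm 1 is a continuous version of an iteration over a polytope.

### 3.1. Nearly Flat Feasible Sets

Let $P$ be a polytope in a hyperplane $\langle\nu,w\rangle=1$, and suppose that the cone over $P$ is given by $n'$ homogeneous linear inequalities. Fix a segment

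$$e_0=\{o+td:|t|\le\ell\}\subset P,\qquad \|d\|^2=2.$$

Fix also an interval $I=[\epsilon_-,\epsilon_+]\subset(0,\infty)$, a number $\beta\ge0$, and $\kappa>0$ with $\kappa\operatorname{diam}P<\epsilon_-$. For $|\eta|\le\ell$ and small $\sigma>0$, define

$$u=o+\eta d,\qquad \zeta=\frac{1-\langle\nu,w\rangle}{\sigma},\qquad Q(w)=\zeta^2+\kappa^2\|w-u-\zeta(\beta d-\sigma o)\|^2 .$$

**Lemma 2.** *There is a regular neuron with weights $u$ and $N+n'$ samples for which $\mathcal W_\epsilon=\{w\in\operatorname{cone}P:Q(w)\le\epsilon^2\}$. The same inputs serve for all sufficiently small $|\eta|$.*

*For $x\in P$, the least $s=s_\epsilon(x)$ with $sx\in\mathcal W_\epsilon$ is analytic in $(x,\epsilon,\eta)$. Moreover, $s_\epsilon-1=O(\sigma)$ in $C^2(P)$, uniformly in $\epsilon\in I$ and $\eta$. At $x=o+td$,*

$$s=1-\sigma\zeta,\qquad \zeta>0,\qquad \zeta^2+2\kappa^2(st-\eta-\beta\zeta)^2=\epsilon^2.\tag{2}$$

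*Proof.* Since $\zeta=-\langle\nu,w-u\rangle/\sigma$, the function $Q$ is a positive definite quadratic form in $w-u$, with coefficients independent of $\eta$. Write $Q=\|L(w-u)\|^2$ with $L$ square and invertible. After multiplying $L$ on the left by an orthogonal matrix, $Lu$ has positive entries. A choice that works at $\eta=0$ works for all small $|\eta|$.

Take as inputs the rows of $L$ and the outer normals of the $n'$ inequalities. The former are active. The latter are inactive because $u\in P$.

For $x\in P$, the function $\zeta\mapsto Q((1-\sigma\zeta)x)-\epsilon^2$ is a strictly convex quadratic that is negative at $0$. Its positive root is simple, hence analytic in $(x,\epsilon,\eta,\sigma)$, including at $\sigma=0$. This proves the claims on $s_\epsilon$. Substitution gives (2). □

The iterates thus have the form $w^k=s_\epsilon(x^k)x^k$ with $x^k\in P$, where $x^{k+1}$ is the unique minimizer of $s_\epsilon G_{a(w^k)}$ over $P$. In particular, $x^{k+1}$ is continuous in $(x^k,\epsilon,\eta)$.

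Write $\operatorname{opt}(a)$ for the set of minimizers of $G_a$ over $P$.

**Lemma 3.** *For each positive $a^*$ there is $\tau>0$ with the following property. If $\|a-a^*\|\le\tau$, and $s$ is $\tau$-Lipschitz on $P$ with $|s-1|\le\tau$, then every minimizer of $sG_a$ over $P$ lies in $\operatorname{opt}(a^*)$.*

*Proof.* Let $V$ consist of the vertices of the intersections of $P$ with the closed orthants. Choose $v^*\in V\cap\operatorname{opt}(a^*)$. There are $\gamma,\Gamma>0$ such that, for all $a$ near $a^*$, we have $G_a\le\Gamma$ on $P$ and

$$G_a(v)\ge G_a(v^*)+\gamma\qquad(v\in V\setminus\operatorname{opt}(a^*)).$$

Write a point $x\in P\setminus\operatorname{opt}(a^*)$ as a convex combination of points of $V$ in one orthant. Since $\operatorname{opt}(a^*)$ is convex, the points outside it have total mass $\mu>0$. Moving this mass to $v^*$ gives $x'\in P$ with $G_a(x')\le G_a(x)-\gamma\mu$ and $\|x'-x\|\le\mu\operatorname{diam}P$. Hence

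$$s(x')G_a(x')-s(x)G_a(x)\le\mu\big(\tau\Gamma\operatorname{diam}P-(1-\tau)\gamma\big),$$

which is negative for small $\tau$. □

Suppose that $\operatorname{opt}(\mathbf 1)=e_0$. For small $\sigma$, the point $x^0=o+t_0d$ then minimizes $s_\epsilon$ on $e_0$. In (2) we have $\zeta\le\epsilon$, and the case of equality gives

$$t_0=\frac{\eta+\beta\epsilon}{1-\sigma\epsilon},\tag{3}$$

provided that this number lies in $[-\ell,\ell]$.

**Definition 1.** *Let $e$ and $e'=[v,v']$ be segments in $P\cap\mathbb R^N_+$. We say that $e$ covers $e'$ at an interior point $z$ of $e$ if $\operatorname{opt}(a(z))=e'$ and $\langle a(x),v-v'\rangle$ changes sign as $x$ passes through $z$ along $e$.*

**Lemma 4.** *Suppose that $e$ covers $e'$ at $z$. Fix a sufficiently short subsegment $[z_-,z_+]$ around $z$, and then take $\sigma$ sufficiently small. If $x^k\in[z_-,z_+]$, then $x^{k+1}\in e'$. The points $z_-$ and $z_+$ are sent to different endpoints of $e'$.*

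*Proof.* The first claim is Lemma 3 at $a(z)$. That lemma with $s\equiv1$ also gives $\operatorname{opt}(a(z_\pm))\subset e'$. By the sign change, these two sets are the two endpoints. Now apply Lemma 3 at $a(z_\pm)$. □

### 3.2. A Triangle with a Dense and a Sparse Outcome

Let $N\ge3$, $m=N-2$ and $p\ge10$. Put

$$E(t)=(3+t,\,3-t,\,3,\dots,3),\qquad A=E(-2),\qquad B=E(2),$$

$$C=\big(5+\tfrac{5m}2,\ 1+\tfrac{5m}8,\ 0,\dots,0\big),\qquad P=\operatorname{conv}\{A,B,2C-B\}.$$

The three vertices are linearly independent. Thus $P$ lies in a hyperplane missing the origin, and its cone is given by $3+2(N-3)$ inequalities. We apply Lemma 2 with $o=E(0)$, $d=(1,-1,0,\dots,0)$ and $e_0=[A,B]$. This gives a neuron with $3N-3$ samples.

The first two coordinates are positive on $P$, so every feasible vector has at least two nonzero entries.

**Lemma 5.** *Fix a sufficiently small $r\in(0,1)$, and then take $\sigma$ sufficiently small. For all $\epsilon\in I$:*

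1. *$x^0\in[A,B]$.*
2. *If $x^k=E(t)$ with $|t|\le r$, then $x^{k+1}\in[A,B]$. The point $E(-r)$ is sent to $A$, and $E(r)$ to $B$.*
3. *All points near $B$ are sent to $B$. All points near $E(1)$ or $C$ are sent to $C$.*

*Proof.* The set $V$ consists of $A,B,C,2C-B$ and $D=C+(A-B)/2$. If $a_3=\dots=a_N$, then

$$G_a(A)-G_a(B)=4(a_2-a_1),\qquad G_a(D)-G_a(C)=2(a_2-a_1),$$

$$G_a(2C-B)>G_a(C),\qquad G_a(C)-G_a(B)=\tfrac m8\,(20a_1+5a_2-24a_3).$$

We check the sign of the last bracket.

- At $a=\mathbf 1$, which is proportional to $a(E(0))$, it equals $1$.
- At $a(E(1))$ it is at most $7.5-24/3.1<0$.
- At $a(B)$ it is at least $20/5.1+5/1.1-8>0$.
- At $a(C)$ it is at most $9-24p<0$.

In the last three cases $a_1<a_2$. The four optimal sets are therefore $[A,B]$, $\{C\}$, $\{B\}$ and $\{C\}$. Also, $[A,B]$ covers itself at $E(0)$, with $B$ preferred to $A$ exactly when $t>0$. Lemmas 3 and 4 complete the proof. □

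## 4. RUNS TO TERMINATION

In this section, we use the triangle of Section 3.2 and write $x^k=E(t_k)$ while the iterates remain on $[A,B]$. A run that starts near $E(0)$ lingers there before leaving. It ends sparse if it lands near $E(1)$, and dense if it jumps directly to $B$.

**Theorem 1.** *Let $N\ge3$, $p>0$ and $0<\epsilon_-<\epsilon_+$. There are a regular neuron with $N$ weights and $3N-3$ samples, and tolerances*

$$\epsilon_+>\epsilon_0>\epsilon_0'>\epsilon_1>\epsilon_1'>\dots>\epsilon_-,$$

*such that Algorithm 1 stops with $N$ nonzero weights at every $\epsilon_k$, and with two at every $\epsilon_k'$. For $N=3$, the data $(u,\xi_1,\dots,\xi_6)$ admitting such a sequence contain a nonempty open set.*

*Proof.* By scaling, assume $p\ge10$. Take $\eta=-1$ and $\beta=2/(\epsilon_-+\epsilon_+)$. For small $r$, and then small $\sigma$, formula (3) gives

$$t_0(\epsilon_-)<-r,\qquad t_0(\epsilon_+)>r.\tag{4}$$

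We construct nested intervals $[\alpha_k,\epsilon_k]$ on which $|t_k|\le r$, with $t_k(\alpha_k)=-r$ and $t_k(\epsilon_k)=r$. The first exists by (4).

Given the $k$-th interval, Lemma 5 shows that $t_{k+1}$ is defined on it, with endpoint values $-2$ and $2$. It is also continuous. Let $\epsilon_{k+1}$ be the first point at which $t_{k+1}=r$, and let $\alpha_{k+1}$ be the last earlier point at which $t_{k+1}=-r$. By the intermediate value theorem, there is $\epsilon_k'\in(\epsilon_{k+1},\epsilon_k)$ with $t_{k+1}(\epsilon_k')=1$.

At $\epsilon_k$ we have $x^j=B$ for all $j\ge k+1$. At $\epsilon_k'$ we have $x^j=C$ for all $j\ge k+2$. This proves the first assertion.

Now let $N=3$. Perturb the data in (1), keeping $\Omega$ fixed for the moment. The cone remains the cone over a nearby triangle in the same plane. The five points of $V$ move continuously, with $C$ and $D$ defined as the intersections of two sides with $\{w_3=0\}$. The function $s_\epsilon$ changes little in $C^1$, uniformly on $I$.

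The strict inequalities used in Lemmas 3–5 therefore persist, and so does (4). Here the perturbed side $[A,B]$ is parametrized affinely by $[-2,2]$. The argument above thus applies throughout a neighborhood of the data.

Within this neighborhood, move $u$ into the interior of the cone. All six preactivations are then nonzero and have the required signs. On a smaller neighborhood, the fixed $\Omega$ is therefore the true active set. □

The main result prescribes the outcomes in advance. We use two classical theorems.

- **Koenigs** [14, Thm. 8.2 and Rem. 8.3]. Let $F(t,\eta)$ be analytic near $(0,0)$, with $F(0,0)=0$ and $\partial_tF(0,0)>1$. Let $t^*(\eta)$ be the nearby fixed point and $\lambda(\eta)$ its multiplier. There is an analytic $h$ such that $h=0$ and $\partial_th=1$ at $(t^*(\eta),\eta)$, and $h(F(t,\eta),\eta)=\lambda(\eta)h(t,\eta)$ near $(0,0)$.
- **Kronecker** [15, Thm. 444]. If $\omega_1,\dots,\omega_J$ are linearly independent over $\mathbb Q$, then $\{(T\omega_j)_j:T\ge T_0\}$ is dense modulo $\mathbb Z^J$ for every $T_0$.

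**Theorem 2.** *Let $N\ge3$, and let $(p_1,\epsilon_1),\dots,(p_J,\epsilon_J)$ be distinct pairs of positive numbers. There are $3N-3$ inputs with the following property. For every $S\subset\{1,\dots,J\}$, some trained weight vector gives a regular neuron on which Algorithm 1 with parameters $(p_j,\epsilon_j)$ stops*

- *with two nonzero weights, the minimum over $\mathcal W_{\epsilon_j}$, if $j\in S$;*
- *with $N$ nonzero weights if $j\notin S$.*

*Proof.* By scaling, we may multiply all $p_j$ by a common $R$. Choose $R$ so that, afterwards, all $p_j\ge10$ and the numbers

$$c_j=(3+1/p_j)/\epsilon_j$$

are distinct. This is possible because each equality $c_i=c_j$ excludes at most one $R$. Take $\beta=0$ and an interval $I$ containing all $\epsilon_j$. Choose $r$ and $\sigma$ so that Lemma 5 holds for every $j$.

*Step 1: the escape rate.* Fix $j$ and drop it from the notation. For $|t_k|\le r$, Lemma 5 gives $t_{k+1}=F(t_k,\eta)$ with $F$ continuous. At $t=0$ all entries of $a$ are equal, so (3) yields

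$$F(0,\eta)=t_0=\eta/s_0,\qquad s_0=1-\sigma\epsilon.$$

We may therefore start the orbit at $t_{-1}=0$.

Write $s(t)=s_\epsilon(E(t))$. An interior value $t'=F(t,\eta)$ satisfies

$$s'(t')\Big(3\sum_i a_i+t'(a_1-a_2)\Big)+s(t')(a_1-a_2)=0,\qquad a=a(s(t)E(t)).\tag{5}$$

At $\eta=0$, equation (2) gives $s(0)=s_0$, $s'(0)=0$ and $s''(0)=2\sigma\kappa^2s_0^2/\epsilon$. Put $\bar a=1/(3s_0+1/p)$. At $t=t'=\eta=0$, the left side of (5) has derivative $3N\bar a\,s''(0)$ in $t'$, and $-2s_0^2\bar a^2$ in $t$. By the implicit function theorem, $F$ is analytic near $(0,0)$, and

$$\lambda:=\partial_tF(0,0)=\frac1{3N\kappa^2\sigma\,(c-3\sigma)}.\tag{6}$$

This exceeds $1$ for small $\sigma$. The fixed point is $t^*(\eta)=-b\eta+O(\eta^2)$, where $b=1/(s_0(\lambda-1))>0$. While the orbit stays in the linearization domain, Koenigs' theorem gives

$$h(t_{k-1},\eta)=\lambda(\eta)^k\big(b\eta+O(\eta^2)\big).\tag{7}$$

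*Step 2: both outcomes are reachable from that domain.* Let $\eta=0$. For small $\sigma$, the map $F(\cdot,0)$ has no fixed point in $(0,r]$. Indeed, at $t'=t$ the first term of (5) is $O(\sigma t)$. The second is at most $-c't$, with $c'>0$ independent of $\sigma$.

Let $z_0\in\{1,2\}$. Since $F(0,0)=0$ and $F(r,0)=2$, repeated use of the intermediate value theorem gives

$$r\ge z_1>z_2>\dots>0,\qquad F(z_{i+1},0)=z_i\quad(i\ge0).$$

The limit is a fixed point, so it is $0$. Choose $z=z_i$ well inside the linearization domain. Then $h(z,0)>0$.

By continuity and Lemma 5, a run that passes sufficiently close to $E(z)$, with $\eta$ sufficiently small, stops at a multiple of $C$ if $z_0=1$, and of $B$ if $z_0=2$.

*Step 3: independent escape rates.* Put $\Lambda=-\log(3N\kappa^2\sigma)$. By (6), the functions $\omega_j(\sigma)=1/\log\lambda_j$ are analytic for small $\sigma>0$, and

$$\omega_j=\frac1{\Lambda-\log c_j}+O(e^{-\Lambda}).$$

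The leading terms have distinct poles. A nontrivial linear combination of them is thus a nonzero rational function of $\Lambda$, which cannot be $O(e^{-\Lambda})$.

Hence each nontrivial integer relation among the $\omega_j$ holds for at most countably many $\sigma$. Fix a small $\sigma$ for which none holds. This fixes the inputs, independently of $S$.

*Step 4: choosing the trained weights.* Given $S$, take $z^{(j)}$ from Step 2, using $z_0=1$ for $j\in S$ and $z_0=2$ otherwise. Apply Kronecker's theorem with $\eta=e^{-T}$. It gives a sequence $\eta\downarrow0$ and integers $k_j=O(\log(1/\eta))$ such that

$$\lambda_j^{k_j}b_j\eta\longrightarrow h_j(z^{(j)},0)\qquad\text{for all }j.$$

Since $k_j\eta\to0$, we have $(\lambda_j(\eta)/\lambda_j)^{k_j}\to1$. The right side of (7) increases with $k$, so the $j$-th run stays in its linearization domain through step $k_j-1$, and $t_{k_j-1}\to z^{(j)}$.

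For a sufficiently small $\eta$ in this sequence, Step 2 shows that all $J$ runs have the prescribed outcomes. □

The theorem allows all $p_j$, or all $\epsilon_j$, to coincide. It also rules out a pseudo-dimension bound of the kind proved for the elastic net in [6].

**Corollary 1.** *Fix $p$. For every $q$ there are $q$ regular neurons, each with three weights and six samples, on which varying $\epsilon$ produces all $2^q$ dense–sparse patterns. Thus the final CR, as a class of functions of the data indexed by $\epsilon$, has infinite pseudo-dimension.*

*Proof.* Index $2^q$ tolerances by the subsets of $\{1,\dots,q\}$. By Theorem 2, the $i$-th neuron can be made sparse exactly at the subsets containing $i$. □

Three weights are necessary in both theorems.

**Proposition 1.** *For a regular neuron with $N\le2$ and fixed $p$, Algorithm 1 converges for every $\epsilon$. The support of its limit changes at most $n^{O(1)}$ times.*

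*Proof.* The case $N=1$ is immediate. For $N=2$, let $w(\rho)$ minimize $|w_1|+\rho|w_2|$ over $\mathcal W_\epsilon$. Comparing optimality at two values of $\rho$ shows that $|w_1(\rho)|$ is nondecreasing and $|w_2(\rho)|$ is nonincreasing.

Starting from $\rho=1$, the algorithm iterates the map

$$H(\rho)=\frac{1+p|w_1(\rho)|}{1+p|w_2(\rho)|}.$$

This map is continuous and nondecreasing, with values in a compact subset of $(0,\infty)$. If $H(1)=1$, the orbit is constant. Otherwise it converges to the nearest fixed point in the direction of $H(1)-1$. This describes the limit by a first-order formula with boundedly many variables, so (QE) applies. □

## 5. TRUNCATED RUNS

The experiments of [2] use a fixed number of reweighting steps. In this section, we show that each step can multiply the number of changes.

**Theorem 3.** *Fix $p>0$ and an integer $K\ge1$.*

1. *On every regular neuron, the support of $w^K$ changes at most $n^{C_NK}$ times as $\epsilon$ varies, where $C_N$ depends only on $N$.*
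2. *For all integers $N\ge6$ and $M\ge1$, there is a regular neuron with at most $(N+2)(KM+3)$ samples on which the CR of $w^K$ alternates between $0$ and $1-5/N$ at least $M^K$ times.*

*Proof of 1.* By (QE), the initialization and the graph of one step are each described by $n^{O(1)}$ polynomials of bounded degree. The set of runs $(\epsilon,w^0,\dots,w^K)$ is therefore described by $q=(K+1)n^{O(1)}$ polynomials in $l=N(K+1)+1$ variables. Include all coordinate functions among these polynomials.

By [16], $q\ge l$ polynomials of bounded degree in $l$ variables have at most $(O(q/l))^l$ connected sign cells. Here this is $n^{O(K)}$. Each cell within the set of runs projects to an interval of tolerances on which the support of $w^K$ is constant. These intervals cover $(0,\infty)$. □

*Proof of 2.* By scaling, assume $p=1$. We work in the hyperplane $w_5=1$.

*Step 1: a chain of segments.* Let $Y=2\cdot3^{K+1}$. For $0\le j\le K$, let $q_j$ be the point with

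$$1+w_1=1+w_2=Y(3/2)^{j+1},\qquad 1+w_3=1+w_4=Y3^{-j-1},\qquad w_5=\dots=w_N=1.$$

Up to a term independent of $i$, the cost $\langle a(q_j),q_{j+i}\rangle$ equals $2((3/2)^i+3^{-i})$. Its unique integer minimizer is $i=1$. The same calculation shows that $q_0$ has the strictly smallest $\ell_1$-norm among these points.

For $j<K$, let $d_j=(1,-1,0,\dots,0)$ if $K-j$ is even, and $d_j=(0,0,1,-1,0,\dots,0)$ otherwise. Put $e_j=q_j+[-\delta,\delta]d_j$. Finally, put

$$e_K=[q_K,q_K+d_K],\qquad d_K=\Big(\tfrac{N-5}2\,Y(3/2)^K,\,0,0,0,0,\,-1,\dots,-1\Big).$$

For $x\in e_{j-1}$ we have $\langle a(x),d_j\rangle=0$. Also, $\langle a(q_j),d_K\rangle>0$ for $j<K-1$, and $\langle\mathbf 1,d_K\rangle>0$. For small $\delta$ it follows that:

$(*)$ For every $1\le j\le K$ and $x\in e_{j-1}$, the functional $\langle a(x),\cdot\rangle$ is constant on $e_j$ and strictly larger on the other segments. The same holds for $\langle\mathbf 1,\cdot\rangle$ and $e_0$.

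*Step 2: exposing a segment with $N+2$ inequalities.* Suppose that $\langle a^*,\cdot\rangle$ is constant on a segment $e$ with direction $g$, and strictly larger at finitely many other given points. Let $b_1,\dots,b_N$ be the vertices of a simplex in $g^\perp$ with barycenter $0$. For each

$$c\in\{a^*+\rho b_1,\dots,a^*+\rho b_N,\ a^*+\rho g,\ a^*-\rho g\},$$

record the inequality $\langle c,x\rangle\ge\min_e\langle c,\cdot\rangle$. For small $\rho>0$, all these inequalities hold strictly at the other given points.

Every $a\in g^\perp$ near $a^*$ is a convex combination of the first $N$ vectors with positive coefficients. Subject to the recorded inequalities, $\langle a,\cdot\rangle$ is therefore minimized exactly where the first $N$ are tight. Such points lie on the line through $e$, and the last two inequalities confine them to $e$.

*Step 3: folding the segments.* For $j=K,K-1,\dots,1$, in this order, we replace $e_j$ by a zigzag $Z_j$ with vertices $v_0,\dots,v_M$.

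Fix $-\delta<\theta_0<\dots<\theta_M<\delta$. Let $y-1$ be the common value of $q_{j-1}$ in the two coordinates supporting $d_{j-1}$. Let $\pi_i$ have entries $(y+\theta_i)^2$ and $(y-\theta_i)^2$ in those coordinates, and zeros elsewhere. Define $v_i$ by adding $\delta_j\pi_i$ to an endpoint of $e_j$, alternating between the two endpoints.

For $x=q_{j-1}+td_{j-1}$,

$$\langle a(x),\pi_i\rangle=2y+(t-\theta_i)^2\Big(\frac1{y+t}+\frac1{y-t}\Big).\tag{8}$$

Take $t=(\theta_{i-1}+\theta_i)/2$ and $a^*=a(x)$. For small $\delta_j>0$, by $(*)$ and (8), the cheapest current vertices are exactly $v_{i-1}$ and $v_i$. Their cost difference changes sign at this $t$. Record the inequalities of Step 2 for the *tooth* $[v_{i-1},v_i]$.

Every tooth of $Z_j$ tends to $e_j$ as $\delta_j\to0$. We may therefore choose $\delta_j$ so small that the following also hold.

- The new vertices strictly satisfy all inequalities recorded at earlier stages.
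- The strict comparisons in $(*)$ persist for $\mathbf 1$ and for all $x\in e_0\cup\dots\cup e_{j-1}$.
- If $j<K$, then along each new tooth, the cost difference of each tooth of $Z_{j+1}$ changes sign at an interior point $z$, with $a(z)$ close enough to the corresponding $a^*$ for Step 2 to apply.

For the last condition, note that the cost difference is a rational function along the new tooth. It retains opposite signs at two points close to its old zero.

Finally, record the inequalities for $e_0$ with $a^*=\mathbf 1$. Let $P$ be defined by $x_5=1$, $x\ge0$, a sufficiently large upper bound on $\sum_ix_i$, and all recorded inequalities.

By Step 2, $\operatorname{opt}(\mathbf 1)=e_0$, the segment $e_0$ covers every tooth of $Z_1$, and every tooth of $Z_j$ covers every tooth of $Z_{j+1}$. Different teeth are covered at different points, since the optimal sets differ.

*Step 4: counting.* Apply Lemma 4 to these finitely many coverings, using disjoint subsegments within each segment. In Lemma 2 take $o=q_0$, $d=d_0$, $\eta=-\delta$, $\beta=2\delta$ and $I=[\iota,1-\iota]$. The number of samples is at most

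$$N+(N+1)+(N+2)(KM+1)\le(N+2)(KM+3).$$

For small $\iota$, and then small $\sigma$, formula (3) shows that $x^0$ traverses all $M$ chosen subsegments of $e_0$ as $\epsilon$ traverses $I$. Hence there are $M$ disjoint closed intervals of tolerances, on each of which $x^1$ stays in a tooth of $Z_1$ and moves continuously from one end to the other.

Repeating this argument gives $M^K$ disjoint intervals on which $x^K$ traverses a tooth of $Z_K$. Each such tooth has $N$ nonzero coordinates at one end and five at the other. □

When $n/K^2$ exceeds a constant depending on $N$, we may take $M\ge\sqrt n$ and pad with copies of an inactive sample. The two bounds then give $n^{\Theta(K)}$. Table 1 collects the results.

**Table 1.** Worst-case number of support changes as $\epsilon$ varies, over regular neurons with fixed $N$ and $n$ samples.

| Output | Range | Changes |
|---|---|---|
| Net-Trim solution | all $N$ | at most $n^{O(1)}$ |
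| Global minimizers of $f_p$ | all $N$ | at most $n^{O(1)}$ |
| Algorithm 1 after $K$ steps | $N\ge6$, $n\ge C_NK^2$ | $n^{\Theta(K)}$ |
| Limit of Algorithm 1 | $N\le2$ | at most $n^{O(1)}$ |
| Limit of Algorithm 1 | $N\ge3$, $n\ge3N-3$ | infinite |

## 6. CONCLUSION

In this paper, we showed that the stationarity theorem for reweighted log-sum pruning cannot be extended to a worst-case guarantee of monotonicity, or even of finitely many reversals, for the compression ratio. From three weights on, any finite dense–sparse pattern over the parameters occurs, with a number of samples independent of the pattern. Truncation restores a finite bound, whose exponent must grow linearly with the number of steps in the range of Table 1.

The constructions use inactive samples and ill-conditioned active inputs. They do not show that such behavior is common in trained networks. They do show that a guarantee explaining the regular trade-off observed in [2] needs assumptions on the data.
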